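# A Short Proof of Consistency for Inductive Node-split Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for network cross-validation exclude only underfitting. Zhang, Yang and Yang (2026) proved that Inductive Node-split Cross-Validation (INCV), with no penalty, selects the true number of communities in an affiliation stochastic block model. In this article, we give a short, self-contained proof of their theorem. A wrong partition of the test nodes keeps the fitted probabilities far from the true ones, whereas a fit that beats the truth is close to it, up to a chi-square statistic with mean at most four. Markov's inequality then handles underfitting and overfitting, for both the likelihood and the squared error objective. The argument weakens the condition on the test set and, when ties go to the smaller model, needs no balance of the estimated labels. It also yields half-consistency for general stochastic block models.

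**Keywords:** community detection, cross-validation, selection consistency, chi-square statistic

**Mathematics Subject Classification (2020):** 62F12, 62H30

## 1 Introduction

Many networks consist of groups of nodes with similar connection patterns, and the stochastic block model (SBM) of Holland et al. (1983) is the standard description of such data. Fitting it requires the number of communities, which is seldom known. This number can be chosen by penalized likelihood (Wang and Bickel, 2017), by a posterior distribution (Geng et al., 2019), or by cross-validation.

Cross-validation schemes for networks split the nodes (Chen and Lei, 2018), sample the edges (Li et al., 2020), use overlapping subnetworks (Chakrabarty et al., 2025), or flip edges at random (Wang and Wang, 2026). Their guarantees for the number of communities are one-sided: the probability of underfitting vanishes, a property called half-consistency. Yang et al. (2025) excluded overfitting by adding a penalty. Zhang, Yang and Yang (2026), henceforth ZYY, introduced INCV and showed that no penalty is needed in the affiliation model, which has one edge probability $p$ within communities and another, $q$, between them.

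The proof in ZYY is the only one we know. It uses nine lemmas, followed by a separate calculation for each objective. With $n_2$ test nodes, it bounds the noise in the validation loss by a quantity of order at least $n_2\log n_2$. To overcome this noise, it shows that a wrong candidate misallocates on the order of $n_2^2$ node pairs and therefore biases the estimate of $p$ or $q$. For the likelihood, these estimates must also be kept away from $0$ and $1$.

In this work, we average the validation data over at most four cells before comparing losses. The noise is then controlled by one statistic of bounded mean, which simplifies the proof in three ways. Firstly, a single misplaced node provides enough signal, so a few lines replace the counting lemmas. Secondly, the estimates of $p$ and $q$ are never analyzed, and may even equal $0$ or $1$. Thirdly, one chain of inequalities covers both objectives.

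Several ingredients come from earlier work. From ZYY we retain the four cells, the comparison with the loss at the true parameters, and the use of Hoeffding's inequality for the classification step; related classification results appear in Lei and Zhu (2017) and Bhadra et al. (2025). That merging two communities forces a prediction error is the idea behind the underfitting bound of Chen and Lei (2018). Geng et al. (2019) used a likelihood gap linear in the number of nodes in their Bayesian analysis of the affiliation model with equal community sizes. Our noise bound combines Pearson's statistic with the familiar "basic inequality" argument for minimum-loss estimators (see van de Geer, 2000).

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 The Model and the Procedure

### 2.1 The Stochastic Block Model

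The nodes $[n]=\{1,\dots,n\}$ carry true labels $\phi^*:[n]\to[K^*]$, where $2\le K^*\le K_{\max}$ and both integers are fixed. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$
\mu_{ij}=p_{\phi^*(i)\phi^*(j)}.
$$
The symmetric matrix $P=(p_{uv})$ may depend on $n$. In the *affiliation model*, $p_{uu}=p$ and $p_{uv}=q$ for $u\ne v$.

### 2.2 The INCV Procedure

Independently of $A$, draw a uniformly random training set $\mathcal N^{(1)}$ of $n_1=n\tau$ nodes. The other $n_2=n(1-\tau)$ nodes form the test set $\mathcal N^{(2)}$. Write $A^{(11)}$, $A^{(12)}$ and $A^{(22)}$ for the corresponding blocks of $A$. Each candidate $K\in\{2,\dots,K_{\max}\}$ goes through three steps, of which only the last uses $A^{(22)}$.

**Clustering.** A community detection method applied to $A^{(11)}$ returns clusters $\hat{\mathcal N}^{(1)}_1,\dots,\hat{\mathcal N}^{(1)}_K$.

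**Classification.** Each test node $j$ receives the label
$$
\hat\phi_K(j)=\arg\max_k\ \frac{1}{|\hat{\mathcal N}^{(1)}_k|}\sum_{i\in\hat{\mathcal N}^{(1)}_k}A_{ij}, \tag{1}
$$
where $k$ ranges over the nonempty clusters.

**Validation.** Let $\mathcal E$ be the set of unordered pairs of distinct test nodes. We regard $\mu$ as a vector indexed by $\mathcal E$ and write $\|\cdot\|$ for the Euclidean norm. The loss of a vector $f\in[0,1]^{\mathcal E}$ is $L(f)=\sum_{e\in\mathcal E}\ell(A_e,f_e)$, where
$$
\ell(x,t)=
\begin{cases}
-x\log t-(1-x)\log(1-t) & \text{(likelihood objective)},\\
x(1-t)^2+(1-x)t^2 & \text{(MSE objective)}.
\end{cases}
$$
We set $0\log 0=0$ and allow the value $+\infty$. For binary $x$, the second expression equals $(x-t)^2$, so $L$ is the mean squared error (MSE) up to a factor free of $K$.

The labeling $\hat\phi_K$ divides $\mathcal E$ into *groups*. For the affiliation model there are two: the set $W_K$ of pairs with equal estimated labels, and its complement $B_K$. For the general model, where a symmetric $P$ is fitted, there is one group for each unordered pair of estimated labels, equal labels included.

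The fit $\hat f_K$ replaces each $A_e$ by the average over its group. Under either objective, it minimizes $L$ among the vectors that are constant on every group. INCV returns
$$
\hat K_{\mathrm{INCV}}\in\arg\min_{2\le K\le K_{\max}}L_K,\qquad L_K=L(\hat f_K). \tag{2}
$$

## 3 Consistency of INCV

We write $a_n=\omega(b_n)$ when $a_n/b_n\to\infty$.

**Definition 1** (Correct labeling). The labeling $\hat\phi_K$ is *correct* if it induces the same partition of $\mathcal N^{(2)}$ as $\phi^*$.

### 3.1 Affiliation Block Models

*Assumption* 1 (Balanced true communities). For a constant $\pi_0\in(0,1)$, every true community has at least $\pi_0n/K^*$ nodes.

*Assumption* 2. The edge probabilities satisfy $0<q<p<1$.

*Assumption* 3 (Exact recovery in training). With probability tending to one, the clustering step with $K=K^*$ returns the true partition of $\mathcal N^{(1)}$.

**Theorem 1** (Full consistency for affiliation SBMs). *Consider the affiliation model under Assumptions 1–3, with either objective. Suppose that*

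*(i) $\tau(p-q)^2=\omega(\log n/n)$,*

*(ii) $(1-\tau)(p-q)^2=\omega(1/n)$.*

*Then, with probability tending to one, $K^*$ is the smallest minimizer in (2), and every minimizer has a correct labeling. In particular,*
$$
\lim_{n\to\infty}\Pr(\hat K_{\mathrm{INCV}}=K^*)=1
$$
*if either of the following holds:*

*(a) the estimated labels are balanced, that is, for every candidate $K$, each of the $K$ labels is given to at least $\pi_0n_2/K$ test nodes;*

*(b) ties in (2) go to the smallest candidate.*

*Remark* 1. Case (a) contains Theorem 1 of ZYY. Their hypotheses imply Assumptions 1–3 and include (i) and (a). They further take $0<\delta_n<q<p<1-\delta_n$ and require
$$
(1-\tau)\delta_n=\omega(1/n),\qquad (1-\tau)(p-q)^2=\omega\big(\log n\,|\log(\delta_n/2)|/n\big)
$$
for the likelihood objective, or $(1-\tau)(p-q)^2=\omega(\log n/n)$ for the MSE objective. Since $\delta_n<1/2$, each requirement implies (ii).

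*Remark* 2. ZYY apply their balance assumption on the test set, as in (a); see their Remark 1 and Lemma A.10. Here its only role is to prevent an exact tie, in which a candidate $K>K^*$ leaves its extra labels unused. Case (b) needs no form of this assumption.

ZYY also describe an optional step that moves test nodes until the labels are balanced. Our proof allows this step with any balance constant below $\pi_0$. The step does not use $A^{(22)}$, and the proof of Lemma A.1 shows that it is idle at $K=K^*$ with probability tending to one.

### 3.2 General Stochastic Block Models

For general $P$, we use the identifiability condition of ZYY.

*Assumption* 4 (Column-wise identifiability). All entries of $P$ lie in $(0,1)$. Column $v$ has a unique largest entry, in row $\zeta(v)$, and $\zeta$ is a permutation of $[K^*]$.

The associated gap is
$$
\beta_n=\min_v\ \min_{u\ne\zeta(v)}\big(p_{\zeta(v)v}-p_{uv}\big).
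$$
Under Assumption 2, the affiliation model satisfies Assumption 4 with $\zeta(v)=v$ and $\beta_n=p-q$.

**Theorem 2** (Half-consistency for general SBMs). *Consider the general model under Assumptions 1, 3 and 4, with either objective. If $\tau\beta_n^2=\omega(\log n/n)$ and $(1-\tau)\beta_n^2=\omega(1/n)$, then*
$$
\lim_{n\to\infty}\Pr(\hat K_{\mathrm{INCV}}<K^*)=0.
$$

This contains Theorem 2 of ZYY, by the comparison in Remark 1 with $\beta_n$ in place of $p-q$.

## 4 Discussion

The proof rests on the fact that the labels are chosen without the validation block. Only a bounded number of parameters are fitted to that block, so chance can improve the loss by only $O_p(1)$. In the affiliation model, a wrong partition gives a squared error of order at least $n_2(p-q)^2$. In the general model, splitting a community causes no approximation error, which is why the argument gives only half-consistency there.

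ZYY also prove two corollaries for the scaling $P=\rho_nP_0$, by repeating their proofs with Bernstein's inequality. These are separate statements, and we have not treated them.

## A Proofs

### A.1 Supporting Lemmas

Besides the inequalities of Markov and Chebyshev, we use one tail bound (Hoeffding, 1963). If $S$ is a sum of independent variables taking values in intervals of lengths $c_i$, then $\Pr(S\le\mathbb ES-t)\le\exp(-2t^2/\sum_ic_i^2)$ for $t>0$.

Put $\gamma=\pi_0/(2K^*)$ and $s=\lceil\gamma n_2\rceil$. Let $G$ be the event that every true community has at least $s$ test nodes and that $\hat\phi_{K^*}$ is correct.

**Lemma A.1** (Classification). *Under Assumptions 1, 3 and 4, if $n_1\beta_n^2/\log n\to\infty$ and $n_2\to\infty$, then $\Pr(G)\to1$.*

*Proof of Lemma A.1.* For $h=1,2$, the number of nodes of $\mathcal N^{(h)}$ in a given true community is hypergeometric. Divided by $n_h$, it has mean at least $2\gamma$ and variance at most $1/n_h\to0$. By Chebyshev's inequality, these $2K^*$ fractions are within $o_p(1)$ of their means, so all exceed $\gamma$ with probability tending to one. Fix a split for which they do.

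For a test node $j$ in community $v$, let $a_{ju}$ be the average of $A_{ij}$ over the training nodes $i$ of *true* community $u$. If $u\ne\zeta(v)$, then $a_{j\zeta(v)}-a_{ju}$ has mean at least $\beta_n$. It is a sum of independent terms with $\sum_ic_i^2\le2/(\gamma n_1)$. By Hoeffding's inequality and a union bound, all these differences are positive, except with probability at most
$$
nK^*\exp(-\gamma n_1\beta_n^2)\to0.
$$
By Assumption 3, the training clusters are also the true ones with probability tending to one. When both events occur, rule (1) sends every test node of community $v$ to the training cluster of community $\zeta(v)$. As $\zeta$ is a permutation, $\hat\phi_{K^*}$ is correct. $\square$

The next lemma says that a fit which beats the truth is close to it. It holds for all $f$ at once, so $f$ may depend on the data.

**Lemma A.2** (Noise). *Let $A_e$, $e\in\mathcal E$, be independent Bernoulli variables with means $\mu_e\in(0,1)$. Fix a partition of $\mathcal E$ into at most $r$ cells, on each of which $\mu$ is constant. There is a random variable $X\ge0$ with $\mathbb EX\le r$ such that, for either objective and every $f\in[0,1]^{\mathcal E}$ that is constant on each cell,*
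$$
L(f)\le L(\mu)\quad\Longrightarrow\quad\|f-\mu\|^2\le4X.
$$

*Proof of Lemma A.2.* For $x,t\in[0,1]$, both objectives satisfy
$$
(x-t)^2\ \le\ \ell(x,t)-\ell(x,x)\ \le\ \frac{(x-t)^2}{t(1-t)}, \tag{3}
$$
where the upper bound is for $0<t<1$. For the MSE, the middle term equals $(x-t)^2$. For the likelihood, it is the Kullback–Leibler divergence
$$
x\log\frac xt+(1-x)\log\frac{1-x}{1-t}=\int_x^t\frac{u-x}{u(1-u)}\,du,
$$
and the two bounds are standard: use $u(1-u)\le1/4$ in the integral for the lower one, and $\log y\le y-1$ on the left side for the upper one.

Let $\bar A_e$ be the average of $A$ over the cell containing $e$, and take Pearson's statistic
$$
X=\sum_{e\in\mathcal E}\frac{(\bar A_e-\mu_e)^2}{\mu_e(1-\mu_e)}.
$$
A nonempty cell $T$ contributes $|T|$ terms, each with mean $1/|T|$. Hence $\mathbb EX\le r$.

Since $\ell$ is affine in its first argument, $L(g)=\sum_e\ell(\bar A_e,g_e)$ whenever $g$ is constant on each cell. This applies to $g=f$, $\mu$ and $\bar A$. If $L(f)\le L(\mu)$, then (3) gives
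$$
\|f-\bar A\|^2\ \le\ L(f)-L(\bar A)\ \le\ L(\mu)-L(\bar A)\ \le\ X.
$$
The same chain holds with $f=\mu$. By the triangle inequality, $\|f-\mu\|\le2\sqrt X$. $\square$

### A.2 Proof of Theorem 1

We first show that a fit based on a wrong partition is far from the truth.

**Lemma A.3** (Separation). *In the affiliation model, suppose that every true community has at least $s$ test nodes and that $\hat\phi_K$ is not correct. Then every $f$ that is constant on $W_K$ and on $B_K$ satisfies*
$$
\|f-\mu\|^2\ge\tfrac12(s-1)(p-q)^2.
$$

*Proof of Lemma A.3.* For every real $t$, we have $(t-p)^2+(t-q)^2\ge(p-q)^2/2$. It therefore suffices to match $s-1$ pairs of mean $p$, one to one, with pairs of mean $q$, so that $f$ agrees on matched pairs.

Suppose that two test nodes $i,j$ from different true communities share an estimated label. For each test node $k\ne i$ in the true community of $i$, match $\{i,k\}$ with $\{j,k\}$. There are at least $s-1$ such $k$, and each has $\mu_{ik}=p$, $\mu_{jk}=q$ and $f_{ik}=f_{jk}$.

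Otherwise, $B_K$ contains all pairs of mean $q$, of which there are at least $s^2$ because $K^*\ge2$. Since $\hat\phi_K$ is not correct, some true community has $a\ge1$ test nodes with one estimated label and $b\ge1$ with other labels, where $a+b\ge s$. Thus $B_K$ also contains at least $ab\ge a+b-1\ge s-1$ pairs of mean $p$. As $f$ is constant on $B_K$, any matching of these pairs will do. $\square$

*Proof of Theorem 1.* Conditions (i) and (ii) allow us to apply Lemma A.1 with $\beta_n=p-q$, so $\Pr(G)\to1$. Take $n$ large enough that $s\ge2$.

Condition on the split and on all the labelings $\hat\phi_K$, and suppose that $G$, which they determine, holds. The labelings were computed without $A^{(22)}$, so the $A_e$, $e\in\mathcal E$, remain independent Bernoulli variables with means $\mu_e$. Since $\hat\phi_{K^*}$ is correct, $\mu$ is constant on its groups. Hence
$$
L_{K^*}\le L(\mu). \tag{4}
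$$

Let $K$ be a candidate whose labeling is not correct. Cut $W_K$ and $B_K$ according to the value of $\mu$, which gives at most four cells, and take $X$ from Lemma A.2. If $L_K\le L_{K^*}$, then $L(\hat f_K)\le L(\mu)$ by (4), and Lemmas A.2 and A.3 give
$$
\tfrac12(s-1)(p-q)^2\ \le\ \|\hat f_K-\mu\|^2\ \le\ 4X.
$$
By Markov's inequality, this has conditional probability at most $32/\{(s-1)(p-q)^2\}$. Summing over candidates and removing the conditioning, we find that, with probability at least
$$
\Pr(G)-\frac{32K_{\max}}{(s-1)(p-q)^2},
$$
the event $G$ holds and $L_K>L_{K^*}$ for every $K$ whose labeling is not correct. This bound tends to one by (ii).

On this event, the minimizers in (2) are exactly the candidates with correct labelings, since these all have the same groups as $K^*$. A correct labeling uses exactly $K^*$ labels on the test set. Hence $K^*$ is the smallest minimizer, which settles case (b). In case (a), $\hat\phi_K$ uses exactly $K$ labels on the test set, so $K^*$ is the only minimizer. $\square$

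### A.3 Proof of Theorem 2

Lemma A.1 again gives $\Pr(G)\to1$. Condition as before and suppose that $G$ holds, so that (4) is valid. Fix $K<K^*$.

By the pigeonhole principle, two test nodes $i,j$ from different true communities $u,v$ share an estimated label. Since $\zeta(u)\ne\zeta(v)$, adding the gaps in columns $u$ and $v$ and rearranging gives
$$
\big(p_{\zeta(u)u}-p_{\zeta(u)v}\big)+\big(p_{\zeta(v)v}-p_{\zeta(v)u}\big)\ge2\beta_n.
$$
Hence $|p_{wu}-p_{wv}|\ge\beta_n$ for some community $w$. This community has at least $s-1$ test nodes $k\notin\{i,j\}$. For each of them, $\hat f_K$ agrees on $\{i,k\}$ and $\{j,k\}$, while $|\mu_{ik}-\mu_{jk}|\ge\beta_n$. As in Lemma A.3,
$$
\|\hat f_K-\mu\|^2\ge\tfrac12(s-1)\beta_n^2.
$$

Cutting the groups of $\hat\phi_K$ according to the value of $\mu$ gives at most $K_{\max}^4$ cells. By (4), Lemma A.2 and Markov's inequality, the conditional probability that $L_K\le L_{K^*}$ is at most $8K_{\max}^4/\{(s-1)\beta_n^2\}$, which tends to zero. Summing over $K<K^*$ completes the proof. $\square$
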